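# Semidefinite Verifiers of Quadratic Control Lyapunov Functions Can Lose a Factor $n^{1/2-\varepsilon}$ in the Input Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning framework of Ravanbakhsh and Sankaranarayanan checks candidate control Lyapunov functions (CLFs) with a semidefinite programming (SDP) relaxation. We determine the exponent of its worst-case loss for quadratic CLFs of linear plants with $n$ states and box-constrained inputs. For every $\varepsilon\in(0,1/4)$ and all large $n$, we construct a fully actuated linear plant for which $|x|^2$ is a CLF on the unit ball, with a margin independent of $n$, when each input is bounded by $n^{-1/2+\varepsilon}$. Even after this bound is raised to $n^{-\varepsilon}$, the verifier needs order $n^{\Omega(\varepsilon)}$ to accept the function. The same holds for every quadratic candidate that certifies a ball of radius $1-c(\varepsilon)$, and for every polynomial candidate that certifies the whole unit ball. It remains true when all products of constraints are added. Conversely, for every linear plant, a quadratic CLF on one of its sublevel sets is accepted once the input bound is multiplied by $2\sqrt n$, at an order logarithmic in the inverse margin.

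## 1 Introduction

We study how much is lost when a CLF is verified through a convex relaxation. Ravanbakhsh and Sankaranarayanan [1] synthesize CLFs with three components. A *learner* proposes candidates, a *verifier* looks for states at which they fail, and a *demonstrator* supplies a control input at each such state. If some candidate is robustly compatible with the demonstrator and the verifier is exact, the loop succeeds after polynomially many iterations.

Exact verification is expensive, so their implementation eliminates the input by Farkas' lemma and solves a moment relaxation of order $D$. For fixed $D$, this SDP has polynomial size even when the inputs saturate. The loop can only return a candidate that the SDP accepts. In the experiments of [1], a small increase in $D$ turns each failure into a success, and the authors note that the existence of a verifiable CLF is not guaranteed.

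In this article, we show that no moderate increase in $D$ suffices in general, even for linear plants and quadratic candidates with a constant margin. We measure the loss by how much stronger the actuators must be before a valid CLF is accepted. A factor $2\sqrt n$ is always enough at an order that depends only on the margin (Theorem 4). For every $\delta>0$, a factor $n^{1/2-\delta}$ can be insufficient at all orders up to a power of $n$ (Theorems 2 and 3). The lower bound holds for every learner, every demonstrator and every rule for selecting counterexamples.

The main ingredient is a well-conditioned positive definite matrix with $n^{\varepsilon}$ nonzero entries per row that is far from every sum of matrices $vv^T$ with $n^{1-\varepsilon}$-sparse $v$ (Theorem 1). We turn it into a spurious counterexample that survives high orders of the relaxation.

### 1.1 Illustrative Example: A Fully Actuated Linear Plant

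Our example has the form
$$\dot x=Ax+u,\qquad |u_i|\le\gamma,\qquad A=A^T,\quad \|A\|\le 1 .$$
The goal is to stabilize the unit ball without leaving it. For $\gamma\ge2$ this is trivial, since $u=-(A+I)x$ is admissible.

**Demonstrator.** We choose $A$ so that $v^TAv<0$ for every nonzero sparse vector $v$. Each actuator applies proportional feedback to its own coordinate. Few actuators can saturate at once, and the drift is harmless on those coordinates. This controller works for $\gamma$ as small as $n^{-1/2+\varepsilon}$.

**Verifier.** A counterexample to $|x|^2$ is a state with $x^TAx\ge\gamma\|x\|_1$, and only a nearly sparse state could qualify. The relaxation, however, cannot tell a distribution of sparse states from a distribution whose covariance matrix is sparse. It keeps reporting counterexamples for $\gamma$ as large as $n^{-\varepsilon}$.

## 2 Background

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. A vector is *$t$-sparse* if it has at most $t$ nonzero entries. The map $\operatorname{sat}_\tau$ clips each coordinate to $[-\tau,\tau]$.

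### 2.1 Problem Statement

Consider the plant $\dot x=Ax+Bu$ with $x\in\mathbb R^n$ and $u\in[-\gamma,\gamma]^m$. The safe set $S$ is the closed unit ball.

**Definition 1 (Local CLF).** A *candidate* is a polynomial $V$ with $V(0)=0$ and $V>0$ on $S\setminus\{0\}$. It is a *CLF* if for every $x\in S\setminus\{0\}$ some admissible $u$ gives $\nabla V\cdot(Ax+Bu)<0$. Its *certified region* is
$$\mathcal R(V)=\{x\in S: V(x)<\min_{\partial S}V\}.$$

### 2.2 SDP Relaxation

For box constraints, the Farkas reformulation of [1] says that $x\neq0$ is a counterexample exactly when there are $\lambda^+,\lambda^-\in\mathbb R^m$ with
$$
\begin{aligned}
&\lambda^+-\lambda^-=B^T\nabla V(x),\qquad \lambda_i^\pm\ge0,\qquad g_S:=1-|x|^2\ge0,\\
&g_0:=\nabla V(x)\cdot Ax-\gamma\textstyle\sum_i(\lambda_i^++\lambda_i^-)\ge0 .
\end{aligned}\tag{1}
$$

**Definition 2 (Relaxed verifiers).** Let $2D\ge\deg V$. A *relaxed solution of order $D$* is a linear functional $\mathcal L$ on polynomials in $(x,\lambda^\pm)$ of degree at most $2D$ such that, whenever the degrees permit:

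1. $\mathcal L(1)=1$;
2. $\mathcal L(hq)=0$ for each equation $h=0$ in (1) and every polynomial $q$;
3. $\mathcal L(gq^2)\ge0$ for every polynomial $q$, where $g=1$ or $g\ge 0$ is an inequality in (1).

The *plain verifier* accepts $V$ if $\mathcal L(|x|^2)=0$ for all relaxed solutions. The *product verifier* does the same, but imposes condition 3 for every product $g$ of the inequalities, with repetitions allowed.

*Remark 1.* The plain relaxation is the standard moment relaxation [2] that the implementation in [1] solves. (The text of [1] prints $Z\succeq Z_0$ for the moment matrix. We read this as $Z\succeq0$, $Z_{11}=1$, since nonzero states violate the printed form.) The acceptance test in [1] requires all nonconstant moments to vanish. Ours is more generous, so our lower bounds apply to both tests. Our upper bound is for the test in Definition 2.

### 2.3 Standard Facts

**(F1)** Let $W$ be a symmetric $n\times n$ matrix with entries $\pm b_{ij}$, whose signs are independent and uniform for $i\le j$. Then [3], for an absolute constant $C$,
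$$\mathbb E\|W\|\le C\Big(\max_i\big(\textstyle\sum_jb_{ij}^2\big)^{1/2}+\max_{ij}|b_{ij}|\sqrt{\log n}\Big).$$

**(F2)** Finite simple $\Delta$-regular graphs of arbitrarily large girth exist for each $\Delta\ge3$ [4].

**(F3)** Let $t$ be an integer. If every $s$ vertices of a multigraph span at most $ts$ edges, then it has an orientation with all outdegrees at most $t$ [5].

**(F4)** A polynomial $f$ of degree at most $k$ in Gaussian variables satisfies $\|f\|_{L^4}\le3^{k/2}\|f\|_{L^2}$ [6]. By Hölder's inequality, $\|f\|_{L^2}\le3^k\|f\|_{L^1}$.

**(F5)** Let $a_j=\theta\sin^2(j\pi/2k)$ for $1\le j\le k$, so that $\theta j^2/k^2\le a_j\le\theta$. There are numbers $c_j$ with $|c_j|\le2/a_j$ such that
$$f'(0)=\sum_{j=1}^kc_j\big(f(a_j)-f(0)\big)$$
for all polynomials $f$ of degree at most $k$. This is the first row of the Chebyshev differentiation matrix [7].

We also use Schur's bound: the squared norm of a matrix is at most its largest absolute row sum times its largest absolute column sum.

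## 3 Plant and Demonstrator

### 3.1 A Sparse Random Matrix

Fix $\varepsilon\in(0,1/4)$ and an integer $r>5/\varepsilon$. Let $C_0$ be a sufficiently large absolute constant, and fix an integer $\Delta\ge(96C_0)^2$. By (F2), choose a $\Delta$-regular *base graph* of girth greater than $2r+1$, and let $n_0$ be its number of vertices.

For a large integer $M$, put
$$n=n_0M,\qquad N=M^{1/r},\qquad K=M/N^4 .$$
Asymptotic notation refers to $M\to\infty$, and its constants may depend on $\varepsilon$.

Place $M$ coordinates over each base vertex. Join each pair of coordinates lying over adjacent base vertices independently with probability $N/M$, and call the resulting graph $\Gamma$. Let $W$ be the symmetric matrix with independent uniform entries $\pm N^{-1/2}$ on the edges of $\Gamma$, and zeros elsewhere.

For a directed base edge $e$, let $T_e$ be the $n\times n$ matrix obtained from $W$ by keeping only the columns over the tail of $e$ and the rows over its head. Then $W=\sum_eT_e$, and the reversed edge $\bar e$ has $T_{\bar e}=T_e^T$. A *walk* will always mean a nonempty non-backtracking walk $p=e_1\cdots e_l$ in the base graph. Put $|p|=l$ and $T_p=T_{e_l}\cdots T_{e_1}$. Define the symmetric matrices
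$$X=I-\frac{W}{2C_0\sqrt\Delta},\qquad G=I+\sum_{|p|\le2r}8^{-|p|}\,T_p .$$
We will show that $G$ is almost nonnegative on sparse vectors, although $\operatorname{tr}(GX)\le-2n$.

Set $C_1=1+\sum_{|p|\le2r}(C_0^2\Delta)^{|p|}$ and $J=\lceil\sqrt{\log n}\rceil$, and introduce the scales
$$\tau_h=(N^5/M)^{1/2}(\log n)^{-h},\qquad t_h=C_1\tau_h^{-2}.$$
For large $M$ we have $t_h\le K$ whenever $h\le J$.

**Lemma 1.** *For all large $M$, some outcome has the following properties.*

*(a) Each coordinate has between $N/2$ and $2N$ neighbors over each adjacent base vertex.*

*(b) Every set of $s\le K$ coordinates spans at most $3s/2$ edges of $\Gamma$.*

*(c) $\|W\|\le C_0\sqrt\Delta$.*

*(d) Let $1\le h\le J$, and let $p$ and $pe$ be walks with $|pe|\le2r$. All $t_h$-sparse vectors $u,v$ of norm at most one satisfy*
$$\big|\langle u,\;T_e\operatorname{sat}_{\tau_{h+1}}(T_pv)\rangle\big|\le(\log n)^{-1/3}.$$

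*Proof.* Property (a) holds with probability $1-o(1)$ by Chernoff's bound. A fixed set of $s\le K$ coordinates spans at least $t=\lfloor 3s/2\rfloor+1$ edges with probability at most $(\mathrm es^2N/2tM)^t\le(sN/M)^{3s/2}$. Hence (b) fails with probability at most
$$\sum_{1\le s\le K}(\mathrm en/s)^s(sN/M)^{3s/2}\le\sum_{s\ge1}(\mathrm en_0N^{-1/2})^s=o(1).$$
Fix a graph $\Gamma$ satisfying (a) and (b), so that only the signs remain random. By (F1) and Markov's inequality, (c) holds with probability at least $1/2$.

For (d), fix $h,p,e,u,v$ and put $w=\operatorname{sat}_{\tau_{h+1}}(T_pv)$. By the girth assumption, $p$ uses neither $e$ nor $\bar e$, so $w$ is independent of $T_e$. Given $w$, the quantity $\langle u,T_ew\rangle$ is a sum of independent signs. By (a), its squared coefficients add up to at most $2\tau_{h+1}^2$. By Hoeffding's inequality, its absolute value exceeds $\frac12(\log n)^{-1/3}$ with probability at most
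$$2\exp\big(-\tau_h^{-2}(\log n)^{4/3}/16\big).$$
The $t_h$-sparse vectors of norm at most one have a $(1/n)$-net of size at most $(3n^2)^{t_h}=\exp(O(\tau_h^{-2}\log n))$. So, with probability $1-o(1)$, the bound holds for all $h,p,e$ and all $u,v$ in the nets. Under (c), the expression in (d) is $O(1)$-Lipschitz in $(u,v)$, and (d) follows. ∎

We fix such an outcome from now on.

### 3.2 Restriction to Few Coordinates

Let $\Sigma$ be a set of at most $K$ coordinates, and let $\Pi$ be the projection onto them. Put $C_e=\Pi T_e\Pi$ and $C_p=C_{e_l}\cdots C_{e_1}$.

**Lemma 2.** *Uniformly in $\Sigma$,*
$$I+\sum_{|p|\le2r}8^{-|p|}C_p\succeq-o(1)\,I .$$

*Proof.* We first show that $\|C_e\|\le4$, and that $\|C_p\|=o(1)$ when $|p|=2r$.

By Lemma 1(b) and (F3), we may orient the subgraph induced on $\Sigma$ with outdegrees at most two. Split $C_e=F_e+R_e$, where $F_e$ contains the steps that follow the orientation and $R_e$ those that oppose it. The matrix $F_e$ has at most two nonzero entries per column and $2N$ per row. The same is true of $R_e^T$. Schur's bound gives $\|F_e\|,\|R_e\|\le2$.

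Form a multigraph on $\Sigma$ as follows: each vertex of outdegree two contributes one edge, joining its two out-neighbors. Suppose that $s$ vertices span $t$ of these edges. Together with the $t$ contributing vertices, they span at least $2t$ edges of $\Gamma$. Hence $2t\le\frac32(s+t)$, that is, $t\le3s$. The degrees of the multigraph are at most $2\Delta N$. By (F3) and Schur's bound, its adjacency matrix has norm at most $2\sqrt{6\Delta N}$.

If $ee'$ is a walk, a step of $R_e$ followed by a step of $F_{e'}$ joins the two distinct out-neighbors of the middle vertex. So the entries of $NF_{e'}R_e$ are dominated in absolute value by this adjacency matrix, and
$$\|F_{e'}R_e\|=O(N^{-1/2}).$$

A product of $r$ matrices of type $F$ has at most $K$ nonzero columns, each of $\ell_1$ norm at most $2^rN^{-r/2}$. Its norm is therefore at most $2^r\sqrt{K/M}=o(1)$. By transposition, the same holds for type $R$.

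Now expand $C_p$, with $|p|=2r$, into $4^r$ products. Each product either contains an $R$ step followed by an $F$ step, or contains $r$ consecutive steps of one type. Thus $\|C_p\|=o(1)$.

Consider the series over all walks,
$$H(t)=I+\sum_pt^{|p|}C_p,\qquad 0\le t\le1/8 .$$
There are at most $n_0\Delta^l$ walks of length $l$, and each has $\|C_p\|\le4^{2r}\,o(1)^{\lfloor l/2r\rfloor}$. The series converges uniformly, and the terms with $|p|>2r$ contribute $o(1)$. It remains to prove that $H(1/8)\succ0$.

The matrix $H(t)$ is symmetric and continuous in $t$, and $H(0)=I$. It is therefore enough to show that $H(t)$ is never singular. Given $v$, let $m_e$ be the sum of $t^{|p|}C_pv$ over the walks that end with $e$. Then
$$H(t)v=v+\sum_em_e,\qquad m_e=tC_e\big(H(t)v-m_{\bar e}\big).$$
If $H(t)v=0$, then $|m_e|\le\frac12|m_{\bar e}|$ for every $e$. All the $m_e$ vanish, and so $v=0$. ∎

A vector that spreads out of $\Sigma$ could in principle concentrate on $\Sigma$ again. Property (d) prevents this.

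**Lemma 3.** *Uniformly over $(M/N^5)$-sparse unit vectors $v$, we have $v^TGv\ge-o(1)$.*

*Proof.* All walks in this proof have length at most $2r$. By Lemma 1(c), $\sum_p|T_pv|^2\le C_1-1$. So for some $h\in\{1,\dots,J\}$, the entries of the vectors $T_pv$ with absolute value in $(\tau_{h+1},\tau_h]$ have total squared mass at most $C_1/J$.

Let $\Sigma$ consist of the support of $v$ and the coordinates at which some $T_pv$ exceeds $\tau_h$ in absolute value. Then $|\Sigma|\le t_h\le K$. Estimating separately outside and inside $\Sigma$,
$$\big|(I-\Pi)T_pv-\operatorname{sat}_{\tau_{h+1}}(T_pv)\big|\le\sqrt{C_1/J}+\tau_{h+1}\sqrt{t_h}=o(1).$$
Lemma 1(d), applied to all $u$ supported in $\Sigma$, now gives $|\Pi T_e(I-\Pi)T_pv|=o(1)$ for each walk $pe$.

Since $\Pi v=v$, induction on $|p|$ yields $|\Pi T_pv-C_pv|=o(1)$. Thus $v^TT_pv=v^TC_pv+o(1)$, and Lemma 2 applies. ∎

**Theorem 1.** *For each $\varepsilon\in(0,1/4)$ there are $\beta\in(0,1]$ and an integer $n_0$ such that, for all large multiples $n$ of $n_0$, some symmetric $n\times n$ matrices $A'$ and $X$ satisfy:*

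1. *$\|A'\|\le1$ and $\frac12I\preceq X\preceq2I$;*
2. *each column of $X$ is $n^\varepsilon$-sparse;*
3. *$v^TA'v\le-\beta|v|^2$ for every $n^{1-\varepsilon}$-sparse vector $v$;*
4. *$\operatorname{tr}(A'X)\ge\beta n$.*

*Proof.* The bounds on $X$ follow from Lemma 1(c). Its columns have at most $1+2\Delta N\le n^\varepsilon$ nonzero entries.

The endpoints of a walk of length at most $2r$ are distinct. If the length is at least two, they are also nonadjacent. Hence $\operatorname{tr}G=\operatorname{tr}X=n$, and $\operatorname{tr}(GW)=\frac18\operatorname{tr}W^2\ge n\Delta/16$. It follows that
$$\operatorname{tr}(GX)\le n-\frac{n\sqrt\Delta}{32C_0}\le-2n .$$
By Lemma 1(c), $\|G+I\|\le C_2$ for some $C_2\ge1$ that depends only on $\varepsilon$. Take $A'=-(G+I)/C_2$ and $\beta=1/(2C_2)$. Item 4 follows from the trace bound. Item 3 follows from Lemma 3, because $n^{1-\varepsilon}\le M/N^5$ for large $M$. ∎

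### 3.3 Demonstrator

Let $n$ now be any large integer, and let $n'$ be the largest multiple of $n_0$ that is smaller than $n$. Take $A'$ and $X$ from Theorem 1 in dimension $n'$. With $\beta_1=\beta/128$, our plant is
$$\dot x=Ax+u,\qquad A=A'\oplus(-\beta_1I_{n-n'}),\qquad u\in[-\gamma,\gamma]^n .\tag{2}$$

**Theorem 2.** *There are $c,\kappa>0$, depending only on $\varepsilon$, such that the following holds for large $n$ and $\gamma\ge n^{-1/2+\varepsilon}$. For plant (2), the demonstrator $\mathcal D(x)=-\operatorname{sat}_\gamma(\kappa x)$ satisfies*
$$x^TP\big(Ax+\mathcal D(x)\big)\le-c|x|^2\qquad(x\in S)$$
*for every symmetric $P$ with $\|P-I\|\le c$. In particular, $|x|^2$ is a CLF that is robustly compatible with $\mathcal D$.*

*Proof.* Let $\kappa=4/\beta_1$. Write $x=v+w$, where $v$ retains the coordinates with $\kappa|x_i|>\gamma$. There are at most $\kappa^2/\gamma^2\le(n')^{1-\varepsilon}$ of these, so $v^TAv\le-\beta_1|v|^2$. Also, $x\cdot\mathcal D(x)\le-\kappa|w|^2$. Therefore
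$$x\cdot\big(Ax+\mathcal D(x)\big)\le-\beta_1|v|^2+2|v||w|+(1-\kappa)|w|^2\le-\tfrac12\beta_1|x|^2 .$$
Since $|Ax+\mathcal D(x)|\le(1+\kappa)|x|$, the claim holds with $c=\beta_1/(4+4\kappa)$. ∎

## 4 Verifier

### 4.1 Spurious Counterexamples

For $V=|x|^2/2$ and $B=I$, the multipliers in (1) have the form $\lambda^\pm=(\mu\pm x)/2$. We need a distribution of $(x,\mu)$ in which $x^TAx$ is positive and $\sum_i\mu_i$ is small, but no low-degree test detects that $\mu_i\ge|x_i|$ fails.

We use a mixture of shifted Gaussians. Gaussian integration by parts turns multiplication by $x_i$ into a derivative along the $i$th column of $X$, and (F5) turns that derivative into finitely many shifts. These shifts have small $\ell_1$ norm because the columns of $X$ are sparse.

**Lemma 4.** *There are absolute constants $c',C'>0$ with the following property. Let $A',X$ be as in Theorem 1, in dimension $n$. Let $k,\ell$ be positive integers with $k\le c'\beta^2n$. Put*
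$$\Lambda=2n^{\varepsilon/2}+C'k^4\ell^3/\beta,$$
$$\mathcal K=\Big\{(x,\mu):\ |x|^2\le\tfrac12,\ \ x^TA'x\ge\tfrac{\beta}{64},\ \ \mu\ge0,\ \ \textstyle\sum_i\mu_i\le\Lambda\Big\}.$$
*There is a probability measure $\nu$ on $\mathbb R^{2n}$, with finite moments and $\int|x|^2d\nu>0$, such that*
$$\int(\mu_{i_1}\pm x_{i_1})\cdots(\mu_{i_l}\pm x_{i_l})\,F\,d\nu\ge0\tag{3}$$
*for all $0\le l\le\ell$, all indices and signs, and every polynomial $F$ of degree at most $k-l$ that is nonnegative on $\mathcal K$.*

*Proof.* **The measure.** Set $s=\beta/256$, $\theta=1/(6\ell)$ and $\eta=k^4/(s\theta^3)$. Take $a_j,c_j$ from (F5). Let $X_i$ be the $i$th column of $X$, let $\bar X_i$ be its entrywise absolute value, and let $\mathbf e_i$ be the $i$th basis vector.

A *letter* is a triple $\sigma=(i,\varsigma,j)$ with $1\le i\le n$, $\varsigma=\pm1$ and $1\le j\le k$. To each finite word $\omega$ we assign vectors $z_\omega,\mu_\omega$. Both are zero for the empty word, and
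$$z_{\omega\sigma}=(1-a_j)z_\omega+a_j\varsigma sX_i,\qquad \mu_{\omega\sigma}=(1-a_j)\mu_\omega+a_j(s\bar X_i+\eta\mathbf e_i).$$
We have $|X_i|\le2$ and $\|X_i\|_1\le2n^{\varepsilon/2}$. By convexity, with $C'=256\cdot6^3$,
$$|z_\omega|\le\beta/128,\qquad\mu_\omega\ge0,\qquad\|\mu_\omega\|_1\le\Lambda.\tag{4}$$

Give the letter $\sigma$ the weight $\pi_\sigma=1/(8ns\theta\eta a_j^2)$. Since $\sum_ja_j^{-2}\le2k^4/\theta^2$, these weights add up to at most $1/2$. Let $w_\omega$ be the product of the weights of the letters of $\omega$, so that $1\le\sum_\omega w_\omega\le2$.

Let $y$ be a centered Gaussian vector with covariance $X/(16n)$, and write $E_\omega F=\mathbb EF(y+z_\omega,\mu_\omega)$. We define $\nu$ by normalizing $\sum_\omega w_\omega E_\omega$.

**Each component is nonnegative on $F$.** By Bernstein's inequality for weighted sums of squared Gaussians, the event
$$|y|^2\le1/4,\qquad y^TA'y\ge\beta/32$$
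fails with probability $\delta\le4\exp(-c''\beta^2n)$, where $c''>0$ is absolute. On this event, (4) gives $(y+z_\omega,\mu_\omega)\in\mathcal K$.

Suppose that $F\ge0$ on $\mathcal K$ and $\deg F\le k$. Put $f(y)=F(y+z_\omega,\mu_\omega)$. By Cauchy–Schwarz and (F4),
$$E_\omega F\ge\|f\|_{L^1}-2\sqrt\delta\,\|f\|_{L^2}\ge\big(1-2\cdot3^k\sqrt\delta\big)\|f\|_{L^1}\ge0,\tag{5}$$
provided that $c'$ is small enough.

**Multiplication by one factor.** Fix an index $i$ and a sign $\chi$, and put $\rho_\omega=(\mu_\omega+\chi z_\omega)_i$. This is zero for the empty word. For a letter $\sigma=(i',\varsigma,j)$, the recursion gives
$$\rho_{\omega\sigma}\ge(1-a_j)\rho_\omega+a_j\eta\,\mathbf 1[i'=i].\tag{6}$$
In particular, $\rho_\omega\ge0$ for all words.

For any $F$ of degree at most $k$, consider the two polynomials
$$f_\varsigma(a)=\mathbb EF\big(y+(1-a)z_\omega+a\varsigma sX_i,\ (1-a)\mu_\omega+a(s\bar X_i+\eta\mathbf e_i)\big).$$
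They agree at $a=0$, and $f_+'(0)-f_-'(0)=2sE_\omega[X_i\cdot\nabla_xF]$. Gaussian integration by parts gives
$$\mathbb E\big[y_iF(y+z_\omega,\mu_\omega)\big]=\tfrac1{16n}E_\omega[X_i\cdot\nabla_xF].$$
Applying (F5) to $f_+$ and $f_-$, we obtain
$$E_\omega\big[(\mu_i+\chi x_i)F\big]=\rho_\omega E_\omega F+\sum_{\varsigma,j}\frac{\varsigma c_j}{32ns}\,E_{\omega(i,\varsigma,j)}F.\tag{7}$$

**Induction on the number of factors.** We claim that for each product $g$ of $l\le\ell$ factors there are summable numbers $v_\omega\ge0$ such that
$$\sum_\omega w_\omega E_\omega[gF]=\sum_\omega v_\omega E_\omega F\quad(\deg F\le k-l),\qquad v_{\omega\sigma}\ge(1-\theta)^{3l}\pi_\sigma v_\omega.\tag{8}$$
For $l=0$, take $v=w$. Suppose that (8) holds for some $l<\ell$, and multiply by $\mu_i+\chi x_i$. By (7), the new coefficients are zero for the empty word and
$$v'_{\omega\sigma}=\rho_{\omega\sigma}v_{\omega\sigma}+\mathbf 1[i'=i]\,\frac{\pm c_j}{32ns}\,v_\omega,\qquad\sigma=(i',\varsigma,j).$$
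Here and in (7), the correction terms carry the overall sign $\chi$; only their size matters. Since $(1-\theta)^{3l}\ge1/2$, a nonzero correction has absolute value at most
$$\frac{1}{16nsa_j}\cdot\frac{2v_{\omega\sigma}}{\pi_\sigma}=\theta a_j\eta\,v_{\omega\sigma}\le\theta\rho_{\omega\sigma}v_{\omega\sigma},$$
where the last step uses (6). Hence $(1-\theta)\rho_\omega v_\omega\le v'_\omega\le(1+\theta)\rho_\omega v_\omega$ for every word. As $\rho$ is bounded, $v'$ is nonnegative and summable. Using (6) once more,
$$v'_{\omega\sigma}\ge(1-\theta)^{3l+2}\pi_\sigma\rho_\omega v_\omega\ge(1-\theta)^{3l+3}\pi_\sigma v'_\omega .$$
This proves (8). Combining (8) with (5) proves (3). ∎

### 4.2 Lower Bound

**Theorem 3.** *For each $\varepsilon\in(0,1/4)$ there is $c>0$ such that the following holds for plant (2), for all large $n$ and all $\gamma\in[n^{-1/2+\varepsilon},n^{-\varepsilon}]$. Let $V$ be a candidate of degree $d$, and suppose that either*

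*(i) $d=2$ and $\mathcal R(V)$ contains the centered ball of radius $1-c$, or*

*(ii) $d$ is arbitrary and $\mathcal R(V)$ is the whole open unit ball.*

*If the plain verifier of order $D$ accepts $V$, then $(Dd)^4\ge c/\gamma$. If the product verifier of order $D$ accepts $V$, then $D^7d^4\ge c/\gamma$.*

*Proof.* Suppose that the relevant inequality fails. Let $k=3Dd$, and let $\ell=1$ for the plain verifier and $\ell=2D$ for the product verifier. Then $k=O(n^{1/8})$, so Lemma 4 applies in dimension $n'$. For small $c$ and large $n$,
$$c\le\beta/256,\qquad\gamma(1+\Lambda)\le\beta/256 .\tag{9}$$
Below, $(x,\mu)$ are the variables of Lemma 4, and $\xi\in\mathbb R^n$ is the state of the plant. We construct a relaxed solution with $\mathcal L(|\xi|^2)>0$.

*Case (i).* After scaling, $V(\xi)=\frac12\xi^TP\xi$ with $I\preceq P\preceq(1-c)^{-2}I$. In particular, $\|P^{-1}-I\|\le2c$. Define $\mathcal L$ by substituting
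$$\xi=P^{-1}(x,0),\qquad\lambda^\pm=\tfrac12(\mu\pm x,\,0)$$
and integrating against $\nu$. The equations in (1) hold identically. On $\mathcal K$ we have $g_S\ge0$ and, by (9),
$$g_0\ge\beta/64-c-\gamma\Lambda\ge0 .$$
Every test polynomial $gq^2$ therefore has the form required in (3). Finally, $\mathcal L(|\xi|^2)>0$.

*Case (ii).* By continuity, $V$ is constant on the unit sphere, where it attains its maximum over $S$. On the sphere we thus have $\nabla V(\xi)=\alpha(\xi)\xi$, where $\alpha(\xi)=\xi\cdot\nabla V(\xi)\ge0$.

Use one of the $n-n'$ spare coordinates as a new variable $x_0$, and substitute
$$\xi=(x,x_0,0),\qquad\lambda^\pm=\tfrac12\alpha(\xi)\,(\mu\pm x,\ 1\pm x_0,\ 0).$$
To define $\mathcal L$, make this substitution, keep the part that is even in $x_0$, replace $x_0^2$ by $1-|x|^2$, and integrate against $\nu$. The integrand has degree at most $2D(d+1)\le k$. On $\mathcal K$, it is the average of the values at the two real points $x_0=\pm\sqrt{1-|x|^2}$.

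At both points, $\xi$ lies on the unit sphere and the equations in (1) hold. Moreover, $g_S=0$, $\alpha\ge0$, $1\pm x_0\ge0$, and
$$g_0=\alpha(\xi)\Big(x^TA'x-\beta_1x_0^2-\gamma\big(1+\textstyle\sum_i\mu_i\big)\Big)\ge0$$
by (9). The factors $\mu_i\pm x_i$ do not involve $x_0$, so (3) gives $\mathcal L(gq^2)\ge0$.

By (3) with $l=0$, any polynomial of degree at most $k$ that vanishes on $\mathcal K$ has integral zero. This gives condition 2 of Definition 2, and also $\mathcal L(|\xi|^2)=1$. ∎

For example, take $\gamma=n^{-1/2+\varepsilon}$. The plain verifier then needs order $\Omega(n^{1/8-\varepsilon/4})$ to accept $|x|^2$, and its moment matrix has size exponential in that power of $n$.

Now make each actuator $n^{1/2-2\varepsilon}$ times stronger. Since $d\le2D$, both verifiers still need order $\Omega(n^{\varepsilon/11})$ for every candidate covered by the theorem. Below that order, no learning loop built on them can return such a candidate.

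### 4.3 Matching Upper Bound

Consider a quadratic CLF on one of its sublevel sets. After a linear change of coordinates and a rescaling of time, we may assume that the set is $S$, that $V=|x|^2/2$, and that $\|A\|\le1$. By compactness, there is a margin $\beta>0$ with
$$x^TAx+\beta\le\gamma\|B^Tx\|_1\qquad\text{for all }|x|=1.\tag{10}$$
By Theorem 2, plant (2) satisfies (10) with a margin independent of $n$.

**Theorem 4.** *Suppose that $\|A\|\le1$ and that (10) holds. If the input bound is raised to $\gamma'=2\sqrt n\,\gamma$, the plain verifier accepts $|x|^2/2$ at every order $D\ge2$ with $4^{D-1}>1/\beta$.*

*Proof.* Let $b_i$ be the columns of $B$. Let $Y\succeq0$ have trace one and spectral decomposition $\sum_jy_jv_jv_j^T$. By (10) and Cauchy–Schwarz,
$$\operatorname{tr}(AY)+\beta\le\gamma\sum_{i,j}y_j|b_i\cdot v_j|\le\gamma\sqrt n\sum_i|Yb_i| .$$
The right side is the maximum of $\operatorname{tr}(BHY)$ over matrices $H$ whose rows $h_i$ have norm at most $\gamma\sqrt n$. By the minimax theorem, one such $H$ satisfies
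$$x^TBHx\ge x^TAx+\beta|x|^2\qquad\text{for all }x.\tag{11}$$

Put $q=D-1$, $w_i=h_i\cdot x/\gamma'$ and $\phi=1+(|x|^2/4)^q$. The univariate polynomials $1\pm w_i+w_i^{2q}$ are nonnegative, and $|x|^2/4-w_i^2$ is a nonnegative quadratic form. It follows that $\phi\pm w_i$ are sums of squares.

Let $\mathcal L$ be a relaxed solution. Adding the inequalities $\mathcal L((\phi\mp w_i)\lambda_i^\pm)\ge0$, and then using $\mathcal L(\phi g_0)\ge0$, we get
$$\mathcal L(x^TBHx)\le\gamma'\,\mathcal L\Big(\phi\sum_i(\lambda_i^++\lambda_i^-)\Big)\le\mathcal L(\phi\,x^TAx).$$
The bound $\|A\|\le1$ and the constraint $g_S$ give $\mathcal L(|x|^{2q}x^TAx)\le\mathcal L(|x|^{2q+2})\le\mathcal L(|x|^2)$. Together with (11), this yields $\beta\mathcal L(|x|^2)\le4^{-q}\mathcal L(|x|^2)$. Hence $\mathcal L(|x|^2)=0$. ∎

The feedback $u=-Hx$ in this proof is linear and never saturates on $S$. In the worst case, then, relaxations of order $n^{o(1)}$ achieve no better exponent than such a feedback.

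## 5 Other Formulations

One might hope to avoid the loss by giving up the compact Farkas formulation. We consider two exponentially larger alternatives.

### 5.1 Enumerating the Vertices

Dai and Permenter [8] use one inequality $\nabla V\cdot(Ax+Bu)\ge0$ for each vertex $u$ of the input set. Modulo the equations in (1), its left side equals
$$g_0+\sum_i\big((\gamma+u_i)\lambda_i^++(\gamma-u_i)\lambda_i^-\big).$$
This is a nonnegative combination of our constraints. For $V=|x|^2/2$, any product of such inequalities expands into terms of the form (3). So the functional from case (i) also satisfies the vertex formulation, with all products, when $16D^7<c/\gamma$.

### 5.2 Splitting into Cases

A verifier could also treat each sign pattern of $B^T\nabla V$ separately. For each $i$, it would add either $\lambda_i^+=0$ or $\lambda_i^-=0$ to (1). Each of the $2^m$ cases then has a known optimal input, and the multipliers have no slack.

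**Theorem 5.** *Let $A,c,n,\gamma$ be as in Theorem 3, and consider the plant*
$$\dot x=Ax+\tfrac12(u-u'),\qquad\dot w=-w+\tfrac n2(u+u'),\qquad u,u'\in[-\gamma,\gamma]^n .$$
*Then $V=\frac12(|x|^2+|w|^2)$ is a CLF on the unit ball of $\mathbb R^{2n}$. If $16D^7<c/\gamma$, the product verifier rejects $V$ even after the equations $\lambda^-=0$ are added.*

*Proof.* The inputs $u=-u'=\mathcal D(x)$ from Theorem 2 show that $V$ is a CLF.

Here $B^T\nabla V=\frac12(nw+x,\ nw-x)$. Take $\nu$ as in the proof of Theorem 3 for the product verifier, pad $x$ and $\mu$ with zeros, and substitute
$$w=\mu/n,\qquad\lambda^+=\tfrac12(\mu+x,\ \mu-x),\qquad\lambda^-=0 .$$
All equations hold identically. On $\mathcal K$, (9) gives $|w|\le\Lambda/n\le n^{-1/2}$. Thus $g_S\ge0$ and $g_0\ge\beta/64-1/n-\gamma\Lambda\ge0$ there. By (3), integration against $\nu$ is a relaxed solution, and $\mathcal L(|x|^2)>0$. ∎

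## 6 Related Work

**Verification of CLFs.** The formulations in [1] and [8] avoid searching for an explicit polynomial controller. Neither paper bounds the order needed in terms of the dimension. We know of no earlier polynomial lower bound on this order for linear plants. The auxiliary linear feedback in Theorem 4 follows Hu, Lin and Chen [9]. Similar square-root guarantees are known for linear relaxations of zonotope containment [10].

**Degree Bounds and Hardness.** Many stability questions for nonlinear polynomial systems are NP-hard [11, 12]. Zhao, Zhao and Gan [13] prove exponential lower bounds on the degree of the Lyapunov function itself. Recent sharp bounds for sums-of-squares certificates [14, 15] describe how the degree grows as the positivity margin vanishes. In our example the dynamics are linear, a quadratic CLF exists, and the margin stays fixed.

**Sparse Vectors.** The closest earlier lower bounds come from sparse recovery. Juditsky and Nemirovski [16], and d'Aspremont and El Ghaoui [17], show that basic relaxations of the nullspace property stop at about the square root of the best possible sparsity. The input bound in Theorem 2 scales as the inverse square root of the sparsity, so a gap of that size would correspond to a factor $n^{1/4}$. Theorem 1 separates sparsity $n^\varepsilon$ from $n^{1-\varepsilon}$ by using an indefinite form in place of a subspace. Lemma 4 carries this separation to high orders.

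Theorem 1 also shows that $X$ has factor width [18] greater than $n^{1-\varepsilon}$. It gives a gap in sparsity for the sparse eigenvalue relaxation of [19], whose gap in objective value is studied in [20].

**Techniques.** The continuity argument in Lemma 2 is a matrix-weighted form of the Ihara–Bass argument used by Fan and Montanari [21]. Building integrality gaps from the local sparsity of random graphs is an established method [22]. Separating large entries from flat ones, and controlling the latter by random signs, is familiar from restricted isometry constructions [23]. Markov-type inequalities such as (F5) were used for degree lower bounds by Stengle [24].

## 7 Discussion and Future Work

**Smaller Certified Regions.** The tolerance $c$ in Theorem 3(i) depends on $\varepsilon$. Candidates of higher degree are covered only when they certify the whole ball. We do not determine the loss when the designer is content with, say, half the radius.

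**Dependence on the Order.** The exponent $1/2$ for the input bound is sharp, but we do not claim that the powers of $D$ are. The construction is probabilistic and its constants are large, so it does not predict failures on the small benchmarks of [1].

**Other Verifiers.** Our lower bounds are unconditional, but they concern the relaxations in Sections 2.2 and 5. We do not prove that every efficient verifier must suffer the same loss.

## 8 Conclusion

We have shown that, for quadratic CLFs of linear plants with box-constrained inputs and a constant margin, SDP verification can cost a factor $n^{1/2-\varepsilon}$ in actuator strength, and never needs more than $2\sqrt n$. The loss persists at orders polynomial in $n$, with products of constraints, and with a demonstrator as simple as saturated proportional feedback.
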